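# t-SNE reruns reveal the data, provably

Claude

*Autonomous unpublished manuscript*

**Abstract.** t-SNE cannot distinguish a dataset from one whose squared distances have been rescaled and shifted. We prove that, given enough of its outputs, nothing else is lost. For almost every dataset of $n\ge 10^4$ points, (1) *any* $\lfloor n/4\rfloor+1$ distinct stationary plots determine the input up to this ambiguity, and the count is exact; and (2) if the input dimension $D$ is known and $n\ge 2(D+1)(D+2)$, any $\lfloor D/2\rfloor+1$ plots determine the input up to similarity, which is within one of optimal.

## 1 Introduction

Anyone who has run t-SNE (van der Maaten & Hinton, 2008) from several random seeds has seen it return several pictures of the same data. This variability is usually treated as a nuisance: one picture is kept and the rest are discarded.

Recent theory shows how little the surviving picture may say. Bergam, Snoeck & Verma (2025) showed that every dataset has *impostors*, obtained by rescaling its squared distances and adding a constant. An impostor can have arbitrarily weak clusters, yet it has exactly the same stationary t-SNE outputs as the original.

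This leaves the converse open. Are there other impostors? And how many outputs must one see in order to rule them out? A dataset can have about $n^2/2$ degrees of freedom, while a plot has $2n-3$. There is no obvious reason for reruns to close the gap, since two runs often look like the same clusters in a different arrangement.

As an illustration of our answer, take a million points drawn from any density on $\mathbb R^{50}$. Almost surely, any 26 distinct plots of them determine all of their pairwise distances, up to one common factor. Twenty-four plots do not. Our contributions are as follows.

(i) **Recovery in arbitrary dimension:** We classify the datasets that share an affinity matrix, see Theorem 2. We then prove that each new plot imposes $2n-3$ new, independent constraints on that matrix until none are left, see Theorem 3. Hence $\lfloor n/4\rfloor+1$ plots determine the perplexity and exclude all impostors except the known ones, while $\lfloor n/4\rfloor$ plots do not, see Corollary 4 and Proposition 5.

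(ii) **Recovery in known dimension:** For data in $\mathbb R^D$, we prove that $\lfloor D/2\rfloor+1$ plots suffice however large $n$ is, see Theorem 7.

To the best of our knowledge, these are the first results that identify the input of t-SNE from its outputs.

## 2 Related Work

### 2.1 Guarantees and Limitations of t-SNE

Linderman & Steinerberger (2019) and Arora et al. (2018) proved that t-SNE recovers well-separated clusters. Their guarantees concern a partition of the input, whereas ours concern its entire geometry and assume no clusters.

On the negative side, shift invariance was studied by Lee & Verleysen (2011) and used to build impostors by Bergam et al. (2025), the work closest to ours. Li & Mossel (2026) gave inputs whose optimal embeddings nearly collapse to a point. Haridas & Murray (2026) used symmetry to study the abundance of critical points, and collected experiments in which different seeds give different plots. Zhang et al. (2023) showed empirically that t-SNE plots of learned features leak information about the underlying model.

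### 2.2 Affinities and Likelihood Equations

Van Assel et al. (2023, Proposition 1) characterized t-SNE's conditional affinities by an entropy-constrained convex program. The first step of Theorem 2 is a short consequence of their idea.

We treat stationarity as a system of likelihood equations, in the sense of Catanese et al. (2006). Our strategy for Theorem 3 follows the uniform position principle of Harris (1980): a large Galois group makes all sets of solutions of a given size behave alike. Rathmann (1987) combined that principle with the classification of multiply transitive groups, as we do. Our degeneration argument is in the spirit of Draisma (2008) and Sattelberger & van der Veen (2023). To pass from affinities to datasets, we use the functional Schanuel theorem of Ax (1971).

## 3 Preliminaries

For a labelled dataset $X=(x_1,\dots,x_n)\in(\mathbb R^D)^n$, write $s_{ij}=\|x_i-x_j\|^2$. The conditional and symmetrized affinities are
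$$C_{ij}=\frac{e^{-\beta_is_{ij}}}{\sum_{k\ne i}e^{-\beta_is_{ik}}},\qquad p_{ij}=\frac{C_{ij}+C_{ji}}{n}\qquad(i\neq j).$$
Given a perplexity $\rho\in[1,n-1)$, we choose $\beta_i>0$ so that the row $C_i$ has entropy $H(C_i)=\log\rho$. If $x_i$ has at least $\rho$ nearest neighbors, then $\beta_i=\infty$ and $C_i$ is uniform on them. We view $p$ as a probability vector on the $N=\binom n2$ unordered pairs.

For an output $Y\in(\mathbb R^2)^n$, put
$$\ell_{ij}=1+\|y_i-y_j\|^2,\qquad Z=\sum_{i<j}\ell_{ij}^{-1},\qquad q_{ij}=\frac1{Z\ell_{ij}}.$$
The loss is $\mathrm{KL}(p\|q)$, and $Y$ is stationary exactly when
$$\sum_{j\ne i}(p_{ij}-q_{ij})\frac{y_i-y_j}{\ell_{ij}}=0\qquad\text{for all }i.\tag{1}$$

**Definition 1.** A **plot** of $X$ is a stationary output that does not lie on a line. Two plots are **distinct** if they are not congruent as labelled configurations. A dataset $X'$, in any dimension, is a **shift** of $X$ if $s'_{ij}=as_{ij}+b$ for all $i\ne j$, for some $a>0$ and $b\in\mathbb R$.

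"Almost every" refers to Lebesgue measure on $(\mathbb R^D)^n$. All proofs are in the Appendix.

## 4 Recovery in Arbitrary Dimension

t-SNE can lose information when it forms $p$, and again when it optimizes. We consider these steps in turn.

### 4.1 Same Affinities, Same Input

Symmetrization appears to discard half of the conditional affinities. In fact it discards nothing.

**Theorem 2.** *Let $n\geq4$ and $1<\rho<n-1$, and let $X$ have all $\beta_i$ finite. A dataset $X'$ at perplexity $\rho'\in[1,n-1)$ has the same $p$ as $X$ at perplexity $\rho$ if and only if $\rho'=\rho$ and there are $a_i>0$, $b_i\in\mathbb R$ with*
$$s'_{ij}=a_is_{ij}+b_i\qquad\text{for all }i\ne j.$$
*For almost every $X$, this forces $X'$ to be a shift of $X$.*

Exceptional datasets do exist. For distinct $t_i>0$ and large $c$, the squared distances $t_i+t_j$ and $t_it_j+c$ are both Euclidean. They give identical affinities, although they can rank the pairs differently.

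### 4.2 Different Outputs, New Information

Once a plot is known, (1) is a *linear* system for $p$. Our first main result says that the systems coming from different plots are as independent as they can be.

**Theorem 3.** *Fix $n\ge10^4$, $2<\rho<n-2$ and $2\le D\le n-1$. For almost every $X$, every $m$, and any $m$ distinct plots of $X$, the vectors of total mass one that satisfy (1) at all $m$ plots form an affine space of dimension*
$$\max\{N-1-m(2n-3),\,0\}.$$

The plots may be chosen adversarially, and may be minima or saddles. The key to the proof is that the complex stationary points of a generic $p$ are algebraically interchangeable: their Galois group contains the alternating group (Lemma 11). It then suffices to construct one good family of them.

**Corollary 4.** *In the setting of Theorem 3, almost every $X$ has the following property. If $\lfloor n/4\rfloor+1$ distinct plots of $X$ are also plots of $X'$, in any dimension and at any perplexity $\rho'\in[1,n-1)$, then $\rho'=\rho$ and $X'$ is a shift of $X$.*

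The reconstruction is explicit:

1. Solve the linear equations (1) for $p$.
2. Maximize the concave function $\min_iH(B_i)$ over stochastic matrices $B$ with zero diagonal and symmetrization $p$. The unique maximizer is $C$, and the maximum is $\log\rho$.
3. Solve for $a_i,b_i$ that make $a_i\log C_{ij}+b_i$ symmetric. The resulting matrices are exactly those of the form $as_{ij}+b$.

Counting parameters shows that no plot can be spared.

**Proposition 5.** *In the setting of Theorem 3, suppose $m(2n-3)<nD-\binom{D+1}2-2$, and let $\mathcal N\subset(\mathbb R^D)^n$ be any null set. For almost every $X$, any $m$ plots of $X$ are also plots of some $X'\in(\mathbb R^D)^n\setminus\mathcal N$ that is not a shift of $X$.*

For $D=n-1$ this applies to $m=\lfloor n/4\rfloor$, so Corollary 4 is sharp.

Our recovery results say nothing about a dataset that has too few plots. The following example shows that their hypothesis can be met, even by local minima.

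**Proposition 6.** *Let $t\ge4$, $t-1<\rho<3t-1$, $n=3tk$ and $D\geq2$. There is a nonempty open set of datasets in $(\mathbb R^D)^n$ with at least $2^{k-1}$ distinct plots that are local minima.*

## 5 Recovery in Known Dimension

In practice the number of features is usually known and much smaller than $n$. The number of plots needed then stops growing with $n$.

**Theorem 7.** *Fix $D\ge2$, $n\ge\max\{10^4,\,2(D+1)(D+2)\}$ and $2<\rho<n-2$. There is a null set $\mathcal N\subset(\mathbb R^D)^n$ such that any two datasets outside $\mathcal N$ with $\lfloor D/2\rfloor+1$ distinct plots in common differ by an isometry and a scaling.*

By Proposition 5, the statement fails for fewer than $D/2$ plots. Thus the count is exact for odd $D$, and within one for even $D$.

The additive ambiguity has disappeared, because adding a constant to the squared distances raises the dimension. In particular, these plots determine the silhouette score of every partition of the input. This is the quantity that the impostors of Bergam et al. (2025) conceal.

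The proof exploits the fact that affinities depend transcendentally on the data, while plots depend algebraically on the affinities. Shared plots impose many algebraic relations between two sets of exponentials. Ax's theorem allows this only if the affinities of one dataset are monomials in those of the other. The Galois group then forces the two datasets to share all of their plots.

## 6 Discussion

A single t-SNE plot can badly misrepresent its input, but a large enough collection of plots determines it. As a matter of information, releasing many labelled runs amounts to releasing the data.

Our results concern exact stationary points of the exact objective. We prove no stability under rounding, early stopping, or sparse approximation of $p$, and exponentially small affinities are likely to make full recovery ill-conditioned. Theorem 7 does not come with an efficient algorithm, and we have not optimized the threshold $10^4$. It also remains open whether $D/2$ plots suffice for even $D$. For instance, does one plot determine a generic planar dataset?

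## A Appendix: Recovery in Arbitrary Dimension

Besides basic algebraic geometry, we use two published results.

**Multiple transitivity** (Cameron, 1999, Theorem 4.11). A 4-transitive permutation group on $\nu>24$ points contains the alternating group $A_\nu$. This rests on the classification of finite simple groups.

**Ax's theorem** (Ax, 1971, Theorem 3). Let $f_1,\dots,f_k$ be analytic functions on a ball, linearly independent over $\mathbb Q$ modulo constants. Then the transcendence degree of $\mathbb C(f_1,\dots,f_k,e^{f_1},\dots,e^{f_k})$ over $\mathbb C$ is at least $k$ plus the generic rank of the Jacobian of $(f_1,\dots,f_k)$.

### A.1 Inverting the Affinities

**Proof of Theorem 2.** Sufficiency is clear, since $a_i$ is absorbed by $\beta_i$ and $b_i$ cancels. For necessity, note that every probability vector $B_i$ on $[n]\setminus\{i\}$ satisfies
$$\beta_i\langle B_i-C_i,s_i\rangle=\mathrm{KL}(B_i\|C_i)+H(B_i)-H(C_i).\tag{2}$$
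If $B+B^T=C+C^T$, then $\sum_i\langle B_i-C_i,s_i\rangle=0$ because $s$ is symmetric. If moreover $H(B_i)\ge\log\rho$ for all $i$, then (2) gives $B=C$.

Suppose $\rho'\ge\rho$. Taking $B=C'$ gives $C'=C$. The rows of $C'$ are then positive and nonuniform, so every $\beta_i'$ is finite and $\rho'=\rho$. Taking logarithms gives $a_i$ and $b_i$.

Suppose $\rho'<\rho$. If $\beta_i'$ is finite, then (2) for $X'$ gives $\langle C_i-C_i',s_i'\rangle>0$. If $\beta_i'=\infty$, the same holds because $C_i$ is positive, unless the row $s'_i$ is constant. These inner products sum to zero, so every row of $s'$ is constant and every row of $C'$ is uniform. Taking $B=C'$ gives $C=C'$, contradicting $\rho<n-1$.

Finally, symmetry of $s'$ gives
$$(a_i-a_j)s_{ij}+b_i-b_j=0.$$
Subtract $(a_1,b_1)$ from every pair $(a_i,b_i)$. Then $b_i=-a_is_{1i}$ and
$$a_i(s_{ij}-s_{1i})=a_j(s_{ij}-s_{1j}).$$
For $i,j\in\{2,3,4\}$ this is a $3\times3$ system. It is nonsingular when $x_1,\dots,x_4$ are the points $0,1,2,3$ of a line, hence for almost every $X$. Thus $a_2=0$, and then $a_j=0$ whenever $s_{2j}\ne s_{1j}$. So for almost every $X$ the original pairs $(a_i,b_i)$ all coincide. ∎

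### A.2 Complex Critical Points

Throughout this subsection $n\ge10^4$ and $r=2n-3$. We extend $\langle\cdot,\cdot\rangle$ and $|x|^2=\langle x,x\rangle$ *bilinearly* to complex vectors. Let $\mathcal H=\{p\in\mathbb C^N:\sum_e p_e=1\}$.

Let $\mathcal M$ be the set of vectors $\ell(Y)$, for affinely spanning $Y\in(\mathbb C^2)^n$, such that all $\ell_e$ and $Z$ are nonzero. The centered Gram matrix identifies $\mathcal M$ with a Zariski open set of symmetric $(n-1)\times(n-1)$ matrices of rank two. So $\mathcal M$ is smooth and irreducible of dimension $r$, and $\ell$ determines $Y$ up to complex isometry.

A *critical point* of $p\in\mathcal H$ is a zero of the differential of $\sum_e p_e\log\ell_e+\log Z$ on $\mathcal M$. Distinct plots give distinct critical points. Define
$$T_\ell=\Big\{u\in\mathbb C^N:\ u_{ij}=\frac{\tau+2\langle y_i-y_j,v_i-v_j\rangle}{\ell_{ij}},\ \ \tau\in\mathbb C,\ v\in(\mathbb C^2)^n\Big\}.\tag{3}$$
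This space is spanned by the variations of $\log\ell$, which have $\tau=0$, and by the all-ones vector $\mathbf 1$, which has $\tau=1$ and $v=Y/2$. It has dimension $r+1$. Indeed, a variation $\delta\ell=\mathbf 1$ would change the Gram matrix in a direction of rank $n-1$, whereas tangent directions have rank at most four. We have
$$\ell\text{ is critical for }p\iff p-q(\ell)\perp T_\ell.\tag{4}$$

Call $\ell^1,\dots,\ell^m$ *independent* if $\dim\sum_aT_{\ell^a}=1+mr$. Let $\mathcal I_m$ be the set of tuples $(\ell^1,\dots,\ell^m,p)$ in which the $\ell^a$ are independent critical points of $p$. If it is nonempty, then by (4) it is an affine bundle over a dense open subset of $\mathcal M^m$. Hence it is irreducible of dimension $N-1$.

A point of an irreducible variety is *generic* if the transcendence degree of its coordinates equals the dimension of the variety. In this subsection the base field is $\overline{\mathbb Q}$.

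**Critical points near a strip.** We first construct critical points whose spaces $T_\ell$ are nearly coordinate subspaces. The points
$$\omega_t=\big(t/2,\ (t\bmod2)\sqrt3/2\big),\qquad t\in\mathbb Z,$$
form a strip of unit triangles. Let $\pi:[n]\to\mathbb Z$ map onto an interval of at least six integers, with only the two end values allowed to repeat. Put $y_i^\pi=\sqrt{-1}\,\omega_{\pi(i)}$. Then $\ell_e(Y^\pi)$ vanishes exactly on the graph
$$G=G(\pi)=\{ij:|\pi(i)-\pi(j)|\in\{1,2\}\}.$$
This graph is built from one edge by repeatedly joining a new vertex to two old ones that are not collinear with it. So it has $r$ edges, and the $\ell_e$ with $e\in G$ are local coordinates for configurations near $Y^\pi$ modulo isometry.

Write $\partial_e$ for the corresponding partial derivatives, and set
$$Z_0=\sum_{f\notin G}\ell_f^{-1},\qquad\lambda_e=\sum_{f\notin G}p_f\,\partial_e\log\ell_f,\qquad c_G(p)=\Big(Z_0+\sum_{e\in G}\frac{\lambda_e}{p_e}\Big)\Big|_{Y^\pi}.$$
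Write $p(G)=\sum_{e\in G}p_e$. Call $p\in\mathcal H$ *admissible for $G$* if $p(G)=1$, $p_e\ne0$ for all $e\in G$, and $c_G(p)\ne0$.

**Lemma 8.** *Let $p^\circ$ be admissible for $G$. Every nearby $p\in\mathcal H$ with $p(G)\ne1$ has a nondegenerate critical point $\ell(p)$, with $T_{\ell(p)}\to\mathbb C\mathbf 1+\mathbb C^G$ as $p\to p^\circ$.*

*Proof.* Substitute $\ell_e=\varepsilon/t_e$ for $e\in G$, and consider the system
$$p_e-t_e+\frac{\varepsilon}{t_e}\big(\lambda_e+\varepsilon\,\partial_eZ_0\big)=0\quad(e\in G),\qquad\sum_{e\in G}t_e+\varepsilon Z_0=1.$$
For $\varepsilon\ne0$, the last equation says $\varepsilon Z=1$. Given this, the others are the critical equations multiplied by $\ell_e$.

At $p^\circ$ the system has the solution $\varepsilon=0$, $t_e=p_e^\circ$, with Jacobian determinant $\pm c_G(p^\circ)\ne0$. The implicit function theorem gives a nondegenerate solution for nearby $p$. It has $\varepsilon\ne0$ when $p(G)\ne1$.

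Finally, $T_\ell$ is spanned by $\mathbf 1$ and the vectors $\ell_e\partial_e\log\ell$ for $e\in G$. These converge to the coordinate vectors of $\mathbb C^G$. ∎

**Lemma 9.** *Let $\mu=\lfloor n/4\rfloor$. Some $p\in\mathcal H$ has nondegenerate critical points $\ell^1,\dots,\ell^{\mu+1}$ such that the first $\mu$ are independent and $\sum_{a\le\mu+1}T_{\ell^a}=\mathbb C^N$.*

*Proof.* **Step 1: packing strips.** For $1\le a\le\mu$, let $A_a^-=\{4a-3,4a-2\}$ and $A_a^+=\{4a-1,4a\}$. Define $\pi_a$ as follows.

- It sends $4a-3,\dots,4a$ to $1,\dots,4$.
- For $b>a$, it sends $A_b^-$ to $0$ and $A_b^+$ to $5$. For $b<a$, it does the reverse.
- It sends $4\mu+1$ and $4\mu+2$ to $0$, and $4\mu+3$ to $5$, when these vertices exist.

The graphs $G_a=G(\pi_a)$ are edge-disjoint and cover all pairs between different groups $A_a^-\cup A_a^+$. The graph $F$ of uncovered pairs consists of:

- the pairs $\{4a-3,4a\}$;
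- the pairs among the at most three extra vertices;
- the pairs joining $4\mu+1$ and $4\mu+2$ to each $A_a^+$, and $4\mu+3$ to each $A_a^-$.

Every vertex has at most two larger neighbors in $F$. So if no three points of $Y$ are collinear, choosing $v_n,v_{n-1},\dots$ in turn shows that
$$\text{the coordinate projection }T_\ell\to\mathbb C^F\text{ is onto.}\tag{5}$$

**Step 2: admissibility.** Let $G_0=G(\mathrm{id})$, which has maximum degree four. We claim that $\mathbf 1,\mathbf 1_{G_0},\dots,\mathbf 1_{G_\mu}$ are linearly independent, even after deleting all pairs that meet two given vertices. Indeed, there remains a pair $\{4a-3,4a\}$, which lies in none of the graphs. For each $a\ge1$ there remains a pair in $G_a\setminus G_0$, since $G_a$ has four vertices of degree at least $2\mu-2$. There also remains a pair in $G_0$.

Hence
$$\Lambda=\{p\in\mathcal H:p(G_a)=1\text{ for }0\le a\le\mu\}$$
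is nonempty. Moreover, no nonzero linear form supported on the pairs meeting two vertices is constant on $\Lambda$. In particular, the equations $p_e=0$ cut out distinct hyperplanes of $\Lambda$.

Let $G=G(\pi)$ be one of these $\mu+1$ graphs, and choose $j$ with $\pi(j)$ minimal. It has degree two, so varying $\ell_e$ for an edge $e$ at $j$ moves only $y_j$. Thus at $Y^\pi$ the linear form $\lambda_e$ is supported on pairs containing $j$. It is nonzero for at least one of the two edges, as one sees from a pair $jk$ with $\pi(k)=\pi(j)+3$.

If $c_G$ vanished identically on $\Lambda$, it would have no pole along $p_e=0$. Then $\lambda_e$ minus a multiple of $p_e$ would vanish on $\Lambda$, which we have excluded. So a general $p\in\Lambda$ is admissible for all of $G_0,\dots,G_\mu$.

**Step 3: the last critical point.** Let $\mathcal B$ be the set of $(\ell,p)$ such that

- $\mathbf 1_{G_1},\dots,\mathbf 1_{G_\mu}$ are linearly independent modulo $T_\ell$, and
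- $\ell$ is critical for $p$, and $p(G_a)=1$ for $1\le a\le\mu$.

This is an affine bundle over a Zariski open subset of $\mathcal M$, so it is irreducible if nonempty.

Take a general point of $\Lambda$ and perturb it so that $p(G_0)\ne1$, keeping the other equations. Lemma 8 gives a nondegenerate critical point with $T_\ell$ close to $\mathbb C\mathbf 1+\mathbb C^{G_0}$. The pairs outside $G_0$ found in Step 2 show that $(\ell,p)\in\mathcal B$.

So on a nonempty Zariski open subset of $\mathcal B$, the point $\ell$ is nondegenerate and $p$ is admissible for $G_1,\dots,G_\mu$. By irreducibility we may also require (5).

Now perturb such a $p$ so that $p(G_a)\ne1$ for every $a\geq1$. The critical point $\ell$ persists; call it $\ell^{\mu+1}$. Lemma 8 supplies $\ell^1,\dots,\ell^\mu$ with $T_{\ell^a}$ close to $\mathbb C\mathbf 1+\mathbb C^{G_a}$. They are independent because the $G_a$ are disjoint and $F\ne\emptyset$. By (5), all $\mu+1$ spaces together span $\mathbb C^N$. ∎

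**Any four critical points.** The next lemma is the heart of the argument.

**Lemma 10.** *For generic $p\in\mathcal H$, any $m\le4$ distinct critical points are independent.*

*Proof.* We use induction on $m$, the case $m=1$ being trivial. Whenever the conclusion holds, $(\ell^1,\dots,\ell^m,p)$ is a point of $\mathcal I_m$ of transcendence degree $N-1$. So it is generic there, and $(\ell^1,\dots,\ell^m)$ is generic in $\mathcal M^m$.

Suppose that $m\ge2$ and the conclusion fails.

**Step 1: a relation with many parameters.** Let $t=\dim\sum_aT_{\ell^a}$. By (4), $p$ lies in an affine space of dimension $N-t$ defined over the $\ell^a$. Therefore $\operatorname{trdeg}(\ell^1,\dots,\ell^m)\ge t-1$.

Choose configurations $Y^a$ generically and independently in their three-dimensional congruence classes. Consider the tuples $(\tau_a,v^a)_{a\le m}$ whose vectors $u^a$ in (3) sum to zero. They form a linear space of dimension $m(2n+1)-t$. Choose an element of it that is generic over the $Y^a$, and put
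$$\xi_i=(y_i^a,v_i^a)_{a\le m}\in\mathbb C^{4m}.$$
Adding up the parameters gives
$$\operatorname{trdeg}(\tau,\xi_1,\dots,\xi_n)\ge2mn.\tag{6}$$
Any two of the $\xi_i$, written $\xi=(y^a,v^a)_a$ and $\xi'=(z^a,w^a)_a$, satisfy
$$\sum_{a=1}^m\frac{\tau_a+2\langle y^a-z^a,v^a-w^a\rangle}{1+|y^a-z^a|^2}=0.\tag{7}$$

Since independence fails, some $u^a$ is nonconstant. Let $S_0$ consist of three vertices on whose pairs it is nonconstant. If $m=2$, also include the two ends of a pair on which $\ell^1$ and $\ell^2$ differ.

**Step 2: two unrelated vertices.** For $S\subset[n]$, let $k_S$ be the algebraic closure of $\mathbb Q(\tau,\xi_i:i\in S)$. A *block* is a one-element subset of $[m]$ if $m=2$, and a two-element subset if $m\ge3$. By induction, for each block $B$ the coordinates of $(Y^a)_{a\in B}$ are algebraically independent.

Call $i\notin S$ *free over $S$* if, for every block $B$, the coordinates of $(y_i^a)_{a\in B}$ are algebraically independent over $k_S$.

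Suppose $|S|\le12$. Then $\operatorname{trdeg}k_S\le m+4m|S|\le196$. If $f$ vertices outside $S$ fail the condition for $B$, then
$$2|B|n-\operatorname{trdeg}k_S\ \le\ \operatorname{trdeg}_{k_S}(Y^a)_{a\in B}\ \le\ 2|B|(n-|S|)-f.$$
Hence $f\le m+(4m-2|B|)|S|\le148$. There are at most six blocks, so at most $888$ vertices outside $S$ are not free.

It follows that some free vertex has $\operatorname{trdeg}_{k_S}\xi_i\ge2m$. Otherwise (6) would give
$$2mn\le196+(2m-1)n+9\cdot888,$$
that is, $n\le8188$.

Starting from $S_0$, repeatedly add a free vertex with the largest value of $\operatorname{trdeg}_{k_S}\xi_i$. We can do this $2m+2$ times, since $|S|\le12$ before each step. The values obtained are nonincreasing and lie in $[2m,4m]$, so two consecutive values agree. Let $i,j$ be the two vertices, and let $S$ be the set just before they were added. By maximality,
$$\operatorname{trdeg}_{k_S}\xi_j\le\operatorname{trdeg}_{k_S}\xi_i=\operatorname{trdeg}_{k_{S\cup\{i\}}}\xi_j .$$

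Let $V$ and $V'$ be the Zariski closures of $\xi_i$ and $\xi_j$ over $k_S$. The last display shows that $(\xi_i,\xi_j)$ is generic in $V\times V'$ over $k_S$. Thus $V$ and $V'$ are irreducible of dimension at least $2m$, they project dominantly to the position coordinates of each block, and (7) holds identically on $V\times V'$. It also holds on $V\times\{\xi_s\}$ for each $s\in S$.

We derive a contradiction in each of two cases.

**Step 3: the case where $(y^a,y^b)$ has rank greater than two on $V$ for all $a\ne b$.** This is automatic if $m\ge3$. Restrict $V$ and $V'$ to smooth dense open subsets on which all of these projections have their generic rank.

Let $E_a\subset V\times V'$ be the zero set of the $a$-th denominator in (7). It is nonempty, because the hypersurface $1+|y-z|^2=0$ is irreducible and projects onto both planes. It is smooth, with open projections to $V$ and $V'$. When $\xi$ is fixed and $(\xi,\xi')$ moves in any open piece of $E_a$, the vector $y^a-z^a$ traces an arc of a complex circle, and so spans $\mathbb C^2$.

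No other denominator vanishes on an open piece of $E_a$. If the $b$-th did, the differentials of the two denominators would be proportional there. Then $\langle y^a-z^a,dy^a\rangle$ would lie in the span of $dy^b$ at $\xi$. Varying $\xi'$ would put both components of $dy^a$ in that span, contrary to assumption.

Therefore the $a$-th numerator vanishes on $E_a$. A tangent vector to $V$ with $\delta y^a=0$ is tangent to $E_a$, so it satisfies $\langle y^a-z^a,\delta v^a\rangle=0$. Varying $\xi'$ gives $\delta v^a=0$. Thus $v^a$ is locally a function of $y^a$ alone, and likewise $w^a$ is locally a function of $z^a$.

Since both dimensions are at least $2m$, the $y^a$ are local coordinates on $V$ and the $z^a$ are local coordinates on $V'$. The terms of (7) now depend on disjoint sets of variables, so each is a constant $c_a$.

Subtract $(c_a,c_aY^a/2)$ from $(\tau_a,v^a)$. This changes $u^a$ by a constant and preserves (7). We obtain
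$$\tau_a+2\langle y-z,\,v^a(y)-w^a(z)\rangle=0$$
on a product of open sets. The mixed derivative in $y$ and $z$ shows that $v^a$ and $w^a$ are affine, with linear parts $A$ and $-A^T$. Substituting back shows that $A$ is skew, the constant terms agree, and $\tau_a=0$.

Subtracting this infinitesimal isometry does not change $u^a$. So we may assume that $\tau=0$ and that every $v^a$ vanishes on $V$. For $s\in S$, equation (7) becomes
$$\sum_a\frac{\langle y^a-y_s^a,v_s^a\rangle}{1+|y^a-y_s^a|^2}=0\qquad\text{identically in }y^1,\dots,y^m.$$
Setting $y^b=y_s^b$ for all $b\ne a$ gives $v_s^a=0$. So each original $u^a$ was constant on the pairs of $S$, contradicting the choice of $S_0$.

**Step 4: the case where $m=2$ and $(y^1,y^2)$ has rank two on $V$.** Put $h(x)=x/(1+|x|^2)$. At a general $\xi\in V$, the tangent vectors with $\delta y^1=\delta y^2=0$ form a space of dimension at least two. Differentiating (7) along them gives
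$$\langle h(y^1-z^1),\delta v^1\rangle+\langle h(y^2-z^2),\delta v^2\rangle=0.$$
Each of $z^1,z^2$ is dominant on $V'$, so $\delta v^1=0$ if and only if $\delta v^2=0$. The space is therefore the graph of an invertible linear map. Hence there is an invertible matrix $A=A(\xi)$ with
$$h(y^1-z^1)=A\,h(y^2-z^2)\tag{8}$$
for $\xi'\in V'$, and also for $\xi'=\xi_s$ with $s\in S$.

Regard $x=y^1-z^1$, $x'=y^2-z^2$ and $\zeta=h(x)$ as functions on $V'$. The function $\sigma=(1-|x|^2)/(1+|x|^2)$ satisfies $\sigma^2=1-4|\zeta|^2$ and $x=2\zeta/(1+\sigma)$. Therefore
$$\mathbb C(z^1)=\mathbb C\big(\zeta,\sqrt{1-4|\zeta|^2}\big),\qquad\mathbb C(z^2)=\mathbb C\big(\zeta,\sqrt{1-4|A^{-1}\zeta|^2}\big).$$
The involution of $\mathbb C(z^1)$ over $\mathbb C(\zeta)$ is $x\mapsto x/|x|^2$, the inversion centered at $y^1$.

If $A$ is not orthogonal, the radicands are non-proportional irreducible polynomials. Then $\mathbb C(\zeta)=\mathbb C(z^1)\cap\mathbb C(z^2)$. This field does not depend on $\xi$, and it determines the inversion and its center. So this can occur for at most one value of $y^1$.

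If $A$ is orthogonal, then $h(x)=h(Ax')$, so $Ax'=x/|x|^2$ or $Ax'=x$. In the first case $z^2$, as a function of $z^1$, has polar set $|z^1-y^1|^2=0$. This again determines $y^1$.

Hence for general $\xi$, the matrix $A$ is orthogonal and $Ax'=x$. So $z^2=\iota(z^1)$ on $V'$ for an isometry $\iota$, which cannot depend on $\xi$, and also $y^2=\iota(y^1)$. For $s\in S$, equation (8) now reads
$$h(y-y_s^1)=h(y-\iota^{-1}y_s^2)\qquad\text{identically in }y.$$
Thus $y_s^2=\iota(y_s^1)$. So $\ell^1=\ell^2$ on the pairs of $S$, contradicting the choice of $S_0$. ∎

**Lemma 11.** *A generic $p$ has finitely many critical points, say $\nu$, and their Galois group over $\overline{\mathbb Q}(p)$ contains $A_\nu$. For all $p$ outside an algebraic hypersurface of $\mathcal H$, every critical point is nondegenerate, and any $m$ distinct critical points satisfy*
$$\dim\textstyle\sum_aT_{\ell^a}=\min\{1+mr,\,N\}.$$

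*Proof.* Finiteness follows from $\dim\mathcal I_1=\dim\mathcal H$. The conclusion of Lemma 9 survives small perturbations, so it holds for a generic $p$. In particular $\nu\ge\lfloor n/4\rfloor+1>24$.

By Lemma 10, every ordered quadruple of distinct critical points gives a generic point of $\mathcal I_4$. Any two generic points are conjugate, so the Galois group is 4-transitive. It therefore contains $A_\nu$.

Now $A_\nu$ is transitive on the subsets of any given size. Conjugation preserves both nondegeneracy and $\dim\sum_aT_{\ell^a}$. So Lemma 9 gives both assertions for generic $p$. The set where they fail is constructible over $\mathbb Q$ and contains no generic point, so it lies in a hypersurface. ∎

As usual, the Galois group is unchanged if the algebraically closed base field $\overline{\mathbb Q}$ is replaced by $\mathbb C$.

### A.3 From Generic Affinities to Datasets

The affinities of datasets in $\mathbb R^D$ form a thin subset of $\mathcal H$. We must show that it is not contained in the exceptional hypersurface.

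Fix $D\ge2$ and $2<\rho<n-2$. Let $\mathcal U$ be the set of datasets in which no point is equidistant from three others. Its complement is closed of codimension at least two, so $\mathcal U$ is connected. By the implicit function theorem, $C$ is analytic on $\mathcal U$. Put $\gamma_{ij}=\log C_{ij}$ and $M=n(n-1)$.

Let $\mathcal A\subset\mathbb C^M$ be the Zariski closure of the set of arrays
$$\big(a_i+b_i|x_i-x_j|^2\big)_{i\ne j},\qquad x_i\in\mathbb C^D,\quad a_i,b_i\in\mathbb C.$$
Write $\dim\mathcal A=\delta+2n$. A bar denotes the quotient by arrays that are constant on each row, so $\dim\bar{\mathcal A}=\delta+n$. Let $\mathcal C$ be the affine space of arrays whose rows sum to one, of dimension $M-n$. Symmetrization maps $\mathcal C$ onto $\mathcal H$.

**Lemma 12.** *The functions $\gamma_{ij}$ are linearly independent over $\mathbb Q$ modulo constants, and their Jacobian has generic rank at least $\delta$. The tuple of functions $(\bar\gamma,C)$ is a generic point of $\bar{\mathcal A}\times\mathcal C$ over $\mathbb C$, and $\operatorname{trdeg}_{\mathbb C}\mathbb C(\gamma,C)=M+\delta$.*

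*Proof.* Fix $i\ne j$. Put $x_i=0$ and $\|x_j\|=2$. Put the other points in general directions, with $\|x_k\|^2=1+\varepsilon t_k$ for distinct $t_k$. Let $\varepsilon\downarrow0$.

The rows of $C$ other than row $i$ have positive limits. In row $i$, the entropy at $\beta=b/\varepsilon$ tends to that of the weights $(e^{-bt_k})_{k\ne i,j}$. This limit decreases from $\log(n-2)$ to $0$ as $b$ runs over $(0,\infty)$. So $\varepsilon\beta_i$ has a finite positive limit.

Hence $\gamma_{ij}\to-\infty$ while all other entries stay bounded. This proves linear independence.

The maps $(X,a,b)\mapsto(a_i+b_i\gamma_{ij})$ and $(X,a,b)\mapsto(a_i+b_is_{ij})$ differ by a change of variables. The second has generic rank $\delta+2n$, so $\gamma$ has rank at least $\delta$.

Ax's theorem now gives $\operatorname{trdeg}\mathbb C(\gamma,C)\ge M+\delta$. On the other hand, the equations
$$\textstyle\sum_jC_{ij}\gamma_{ij}=-\log\rho\tag{9}$$
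recover $\gamma$ from $(\bar\gamma,C)$, and $\dim(\bar{\mathcal A}\times\mathcal C)=M+\delta$. ∎

### A.4 Omitted Proofs

**Proof of Theorem 3 and Corollary 4.** By Lemma 12, $p(X)$ is a generic point of $\mathcal H$ over $\mathbb C$. So the equation of the hypersurface in Lemma 11 pulls back to a nonzero analytic function on $\mathcal U$, whose zero set is null. Theorem 3 follows from (4) and Lemma 11.

Since $(\lfloor n/4\rfloor+1)(2n-3)\ge N-1$, that many common plots force equal affinities. Theorem 2 then gives the corollary. ∎

**Proof of Proposition 5.** For almost every $X$, all plots are nondegenerate, by Lemmas 11 and 12. Tuples of $m$ nondegenerate plots are covered by countably many analytic branches $X\mapsto(\ell^1,\dots,\ell^m)$, each defined on a ball.

Off a null set, each branch has locally constant rank at most $m(2n-3)$. Its local fibers therefore have dimension greater than $\binom{D+1}2+2$. By Fubini's theorem, $\mathcal N$ is null in the local fiber through almost every $X$. The shifts of $X$ in $\mathbb R^D$ form a semialgebraic set of dimension at most $\binom{D+1}2+2$, so they are null in that fiber too. ∎

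**Proof of Proposition 6.** Take $k$ translates of an equilateral triangle, with $t$ coincident points at each vertex. As the triangles move apart, $p$ tends to a vector $p^\infty$. It takes a value $A$ on coincident pairs, a value $B\in(0,A)$ on the other pairs within a triangle, and zero elsewhere.

Draw the triangles far apart with side $\sqrt{A/B-1}$, each in either orientation. This makes $\mathrm{KL}(p^\infty\|q)$ arbitrarily small.

Conversely, suppose $q(Y)\to p^\infty$. Within each group of $t$ points, all ratios $\ell_e/\ell_f$ tend to one. Among four planar points, the largest distance is at least $\sqrt2$ times the smallest. So each group shrinks to a point, and the sides of the triangles tend to $\sqrt{A/B-1}$.

Thus there is $\varepsilon>0$ such that, when $\|q-p^\infty\|_1\le\varepsilon$, all triangles have bounded size and a well-defined orientation.

For an open set of datasets, $p$ is positive and as close to $p^\infty$ as we wish. By Pinsker's inequality, the set $\{\mathrm{KL}(p\|q)\le\varepsilon^2/8\}$ then lies in the region above. It contains all $2^k$ orientation patterns. It is compact modulo translations, because every $q_e$ is bounded below on it and some $\ell_e$ is bounded above.

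Minimizing over each pattern gives a local minimum. A congruence preserves all orientations or reverses all of them, so at least $2^{k-1}$ of these minima are distinct. ∎

## B Appendix: Recovery in Known Dimension

Set $m=\lfloor D/2\rfloor+1$ and $\kappa=(D+1)(D+2)$, so that $n\ge2\kappa$ and $m\le n/4$. Consider
$$\mathcal W=\{(\bar\gamma,C,\ell^1,\dots,\ell^m):\ \bar\gamma\in\bar{\mathcal A},\ C\in\mathcal C,\ (\ell^1,\dots,\ell^m,p(C))\in\mathcal I_m\}.$$
This variety is irreducible of dimension $M+\delta$, and it is invariant under relabelling the $n$ points.

At a point of $\mathcal W$, put $f_{ij}=\big((y_i^a-y_j^a)/\ell^a_{ij}\big)_{a\le m}\in\mathbb C^{2m}$. For an array $g=(g_{ij})_{i\ne j}$, define
$$(Rg)_i=\sum_jC_{ij}g_{ij},\qquad(\Phi g)_i=\sum_j(C_{ij}g_{ij}+C_{ji}g_{ji})f_{ij}.$$
These maps record how a variation $g$ of $\log C$ changes the row sums and the equations (1). Let $\mathcal T$ be the space of arrays whose image is tangent to $\bar{\mathcal A}$ at $\bar\gamma$, and let
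$$\mathcal K=\mathcal T\cap\ker R\cap\ker\Phi.$$

**Lemma 13.** *At a generic point of $\mathcal W$, we have $\dim\mathcal K\le\kappa$, and every nonzero $g\in\mathcal K$ has more than $\kappa$ nonzero rows.*

*Proof.* The elements of $\mathcal T$ are the arrays
$$g_{ij}=\dot a_i+\dot b_i|x_i-x_j|^2+2b_i\langle x_i-x_j,\dot x_i-\dot x_j\rangle,$$
where $(x,b)$ is generic. So it suffices to bound the nullity of the system $Rg=\Phi g=0$ in the unknowns $(\dot a,\dot b,\dot x)$.

Nullity can only increase under specialization. Keeping the $\ell^a$ generic, we may specialize $b$ freely. We may also replace $C$ by $C+tA$, where $A$ is antisymmetric with zero row sums. Dividing by $t$ and letting $t\to\infty$, we may replace $C$ by $A$.

Let $I=\{1,\dots,D+1\}$. Take $b_i=1$ on $I$ and $b_j=0$ elsewhere. Take $A_{ij}=-A_{ji}=\theta_i\phi_j$ for $i\in I$ and $j\notin I$, with all other entries zero. Here $\theta$ and $\phi$ have nonzero entries, and each sums to zero.

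Consider a solution whose $\kappa$ unknowns indexed by $I$ vanish, and let $j\notin I$.

- The equation $(Rg)_j=0$ reads $\dot b_j\sum_{i\in I}\theta_i|x_i-x_j|^2=0$. Since $x$ is generic, $\dot b_j=0$.
- The $D+1\le2m$ vectors $f_{ji}$ with $i\in I$ are generic, hence linearly independent. So $(\Phi g)_j=0$ gives $g_{ij}=g_{ji}$, that is, $2\langle x_j-x_i,\dot x_j\rangle=\dot a_j$ for all $i\in I$.
- The points $x_i$ with $i\in I$ span affinely. So $\dot x_j=0$ and $\dot a_j=0$.

The solution is zero, which proves $\dim\mathcal K\le\kappa$.

Suppose some nonzero $g\in\mathcal K$ has $t$ nonzero rows. Relabelling preserves genericity, so every set of $t$ rows supports a nonzero element of $\mathcal K$. Choose such an element, discard one row where it is nonzero, and repeat while $t$ rows remain. This produces $n-t+1$ linearly independent elements. Hence $t\ge n-\kappa+1>\kappa$. ∎

**Proof of Theorem 7.** **Step 1: reduction to a family.** Consider the tuples $(X,X',Y^1,\dots,Y^m)$ in which $X,X'\in\mathcal U$ and the $Y^a$ are distinct plots of both. They form an analytic subset of an open set, and hence a countable union of connected analytic manifolds.

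Whenever the projection of one of these manifolds to $X$ or to $X'$ is nowhere a submersion, its image is null. Put all such images into $\mathcal N$, together with the complement of $\mathcal U$ and the exceptional set of Theorem 2.

Each remaining manifold contains a ball on which both projections are submersions. We show that $p=p'$ on this ball, and so on the whole manifold.

Work in an algebraic closure of the fraction field of the complex-valued analytic functions on the ball. Let $K$ and $K'$ be the algebraic closures of $\mathbb C(\gamma,C)$ and $\mathbb C(\gamma',C')$. Lemma 12 applies to both. In particular $p$ and $p'$ are generic, so the coordinates of each $\ell^a$ lie in $K_0=K\cap K'$. By Lemmas 11 and 12, $(\bar\gamma,C,\ell^1,\dots,\ell^m)$ is a generic point of $\mathcal W$.

**Step 2: many derivations.** Let
$$U=\{c\in\mathbb Q^M:\langle c,\gamma\rangle\in\operatorname{span}_{\mathbb Q}(\gamma'_{ij})+\mathbb C\},\qquad E=U^\perp\subset K^M.$$
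Modulo constants, the entries of $\gamma$ and $\gamma'$ span a rational space of dimension $M+\dim E$. Ax's theorem gives $\operatorname{trdeg}_{\mathbb C}KK'\ge M+\dim E+\delta$, whereas $\operatorname{trdeg}_{\mathbb C}K'=M+\delta$. So the space $\mathcal D$ of derivations of $K$ that vanish on $K_0$ satisfies
$$\dim\mathcal D=\operatorname{trdeg}_{K_0}K\ \ge\ \operatorname{trdeg}_{K'}KK'\ \ge\ \dim E.\tag{10}$$

**Step 3: few derivations.** A derivation $\partial\in\mathcal D$ is determined by the arrays $g=\partial\gamma$ and $\eta_{ij}=\partial C_{ij}/C_{ij}$. For integral $c\in U$, both $\langle c,\gamma\rangle$ and $\prod C_{ij}^{c_{ij}}$ lie in $K_0$. Hence $g,\eta\in E$.

Choose representatives of the $Y^a$ over $K_0$. Applying $\partial$ to the row sums and to (1) gives $R\eta=\Phi\eta=0$. If $\eta=0$, then applying $\partial$ to (9) and to the equations of $\bar{\mathcal A}$ gives $g\in\mathcal T\cap\ker R$.

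Writing $E_0=E\cap\ker R$, we conclude that
$$\begin{aligned}\dim\mathcal D&\le\dim(E_0\cap\ker\Phi)+\dim(E_0\cap\mathcal T)\\&\le\dim E_0+\dim(E\cap\mathcal K)\\&=\dim E-\dim R(E)+\dim(E\cap\mathcal K).\end{aligned}$$
Together with (10), this gives
$$\dim R(E)\le\dim(E\cap\mathcal K).\tag{11}$$

**Step 4: $E$ is zero.** Suppose $0\ne g\in E\cap\mathcal K$, and let row $i$ of $g$ be nonzero. Since $(Rg)_i=0$, this row is nonconstant, say $g_{ij}\ne g_{ik}$.

Because $C$ is generic in $\mathcal C$, there is a $\mathbb C$-derivation $\partial$ of $K$ with $\partial C_{ij}=1$ and $\partial C_{ik}=-1$ that kills all other entries of $C$. Applying it to $Rg=0$ gives
$$R(\partial g)=(g_{ik}-g_{ij})\,e_i.$$
Also $\partial g\in E$, since $E$ is defined over $\mathbb Q$. So $R(E)$ contains the basis vector $e_i$ for every nonzero row $i$ of $g$. By Lemma 13, $\dim R(E)>\kappa\ge\dim\mathcal K$, contradicting (11).

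Therefore $E\cap\mathcal K=0$, and (11) gives $R(E)=0$. But $C$ is generic, so $R$ kills no nonzero rational array. Thus $E=0$.

**Step 5: conclusion.** Since $E=0$, the entries of $\gamma$ and of $\gamma'$ span the same $M$-dimensional rational space modulo constants. So $p'$ is defined over
$$L=\mathbb C\big(C_{ij}^{1/t}:i\ne j\big)$$
for some integer $t\ge1$.

The extension $\mathbb C(C)/\mathbb C(p)$ is purely transcendental, and $L/\mathbb C(C)$ is abelian. The group $A_\nu$ has no nontrivial abelian quotient. So by Lemma 11, the Galois group of the critical points of $p$ over $L$ still contains $A_\nu$, and in particular is transitive.

One critical point of $p$, namely $\ell^1$, is critical for $p'$. This condition is defined over $L$, so every critical point of $p$ is critical for $p'$. By (4) and Lemma 11, $p=p'$.

For $X\notin\mathcal N$, Theorem 2 now gives $s'_{ij}=as_{ij}+b$ with $a>0$. The centered Gram matrices therefore satisfy
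$$\Gamma'-a\Gamma=\tfrac b2\big(I_n-\tfrac1n\mathbf 1\mathbf 1^T\big).$$
The left side has rank at most $2D<n-1$, so $b=0$. Hence $X$ and $X'$ differ by an isometry and a scaling. ∎
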